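# Robust Mean Field Social Control: A Single-Loop Moment Iteration with a Sharp Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the indefinite stochastic algebraic Riccati equation behind linear quadratic robust mean field social control. The noise may depend on the state and the control, the disturbance enters the drift, and the weights satisfy $Q\ge0$, $R>0$. We assume that the disturbance-free equation has a stabilizing solution and that the minimum attenuation level $\gamma_*$ is positive. First, from that solution and $k-1$ Lyapunov equations sharing one operator, we approximate the stabilizing solution $P^*$ for all levels $\gamma>\gamma_*$ at once. In exact arithmetic,
$$\tanh^2(k\tau)\,P^*\le P^k\le P^*,\qquad \cosh\tau=\gamma/\gamma_* .$$
No rule based on the same Lyapunov solutions has a better worst-case constant. These solutions also give $\gamma_*$ to within $O(k^{-2})$ for each plant, so solvability of the indefinite equation need not be assumed. Second, when an upper bound on $\gamma_*$ below $\gamma$ is known, one variant tolerates small persistent errors and another needs only polylogarithmically many Lyapunov equations for a fixed plant. Finally, both mean field equations are solved together, and a data-driven form is given under a rank condition.

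**Index Terms**—Robust mean field social control, indefinite SARE, matrix moments, convergence rate, robustness

## I. Introduction

Mean field theory [2], [3] replaces a large population of interacting agents by a low-dimensional limit problem. In robust mean field social control (MFSC), the agents minimize a common cost against a worst-case disturbance. For linear quadratic models with multiplicative noise, the decentralized strategies are determined by an indefinite stochastic algebraic Riccati equation (SARE) and an indefinite deterministic one [4].

A standard approach to such equations is to solve a sequence of definite Riccati equations. It was introduced for deterministic systems in [5], with local quadratic convergence, and extended to multiplicative noise in [6], [7]. Wang recently treated general zero-sum stochastic games [8] and their mean field versions [9]. Linear rates with plant-dependent constants are known for a related dual-loop method [10].

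The closest work is that of Xu, Chen, Wang, Wu and Shen [1]. Assuming stabilizability, exact detectability and the existence of $P^*$, their Theorem 1 gives an outer sequence that increases to $P^*$. Their Theorem 3 gives a contraction factor in trace, obtained by compactness. Each outer step runs an inner policy iteration, initialized by a new linear matrix inequality.

Our approach uses the dependence of $P^*$ on $\gamma$ instead. For deterministic systems, this dependence was studied in [11], [12]. Expansion in a risk parameter and continuation from the $H_2$ design appear in [13]. We borrow the operator view of $H_\infty$ control from [14], block Gauss quadrature and its Chebyshev analysis from [15], [16], and extremal moment measures from [17].

### A. Motivation and contributions

The result of [1] leaves three questions. Can the inner loops be removed? Is there a rate that does not deteriorate with dimension, noise or conditioning? What can be computed when it is not known whether $\gamma$ is feasible?

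We answer them with a new iteration whose first two iterates agree with those of [1]. The key fact is that the Taylor coefficients of $P^*$ in $\gamma^{-2}$ are the moments of a positive matrix measure whose support ends exactly at $\gamma_*$. Under Assumption 1 below, the contributions are as follows.

1. Theorem 1 gives monotone convergence with one Lyapunov equation per step. The rate holds in the matrix order and depends only on $\gamma/\gamma_*$. The theorem also describes the iteration at and below $\gamma_*$.
2. Theorem 2 shows that its constant is exactly optimal among rules that use the same coefficients.
3. Given a known margin between $\gamma$ and $\gamma_*$, Theorems 3 and 4 provide an error-tolerant variant and a variant with polylogarithmic cost for each fixed plant.

To our knowledge, the cited works contain no plant-independent rate for this equation. Unlike [8] and [9], we do not allow the disturbance to enter the diffusion.

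### B. Organization and notations

Section II states the problem, and Section III contains the main results. Section IV treats robustness and acceleration. Section V returns to MFSC and data. Section VI gives an example, and Section VII concludes.

We write $|Z|_Q^2=Z^\top QZ$ and $|Z|^2=Z^\top Z$. Transposition of complex matrices is without conjugation. Matrix norms are spectral, and $\dagger$ is the Moore–Penrose inverse. $L^2$ is the space of progressively measurable processes with $\|x\|^2=\mathbb E\int_0^\infty|x|^2dt<\infty$. $T_k$ and $U_k$ are the Chebyshev polynomials of the first and second kind. An operator is Hurwitz if its spectrum lies in the open left half-plane.

## II. Problem formulation

Consider the plant
$$dx=(Ax+Bu+Gv)\,dt+\sum_{l=1}^d(C_lx+D_lu)\,dw_l,\qquad x(0)=\xi\in\mathbb R^n,\tag{1}$$
with independent Brownian motions $w_l$. The output is $z=(Q^{1/2}x,R^{1/2}u)$, where $Q\ge0$ and $R>0$. An agent in [1] has $d=1$. Section V uses $d=2$ to treat both mean field equations together.

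For symmetric $P$, put
$$M(P)=B^\top P+\sum_lD_l^\top PC_l,\qquad \Lambda(P)=\sum_lD_l^\top PD_l,$$
$$\Upsilon(P)=R+\Lambda(P),\qquad \mathscr K(P)=\Upsilon(P)^{-1}M(P),$$
and define the Lyapunov operator
$$\mathscr L_{[K,L]}(P)=(A-BK+GL)^\top P+P(A-BK+GL)+\sum_l|C_l-D_lK|_P^2.\tag{2}$$
With $\theta=\gamma^{-2}$, the indefinite SARE is
$$\mathscr R_\theta(P):=\mathscr L_{[0,0]}(P)+Q-|\mathscr K(P)|^2_{\Upsilon(P)}+\theta PGG^\top P=0.\tag{3}$$
The derivative of $\mathscr R_\theta$ at $P$ is $\mathscr L_{[\mathscr K(P),\theta G^\top P]}$. Completing the square gives, for every $K$,
$$\mathscr L_{[K,0]}(P)+Q+|K|_R^2+\theta PGG^\top P=\mathscr R_\theta(P)+|K-\mathscr K(P)|^2_{\Upsilon(P)}.\tag{4}$$

*Definition 1.* A real solution $P$ of (3) with $\Upsilon(P)>0$ is *stabilizing* if $\mathscr L_{[\mathscr K(P),\theta G^\top P]}$ is Hurwitz. It is *admissible* if $\mathscr L_{[\mathscr K(P),0]}$ is Hurwitz. The *minimum attenuation level* $\gamma_*$ is the infimum, over all $K$ with $\mathscr L_{[K,0]}$ Hurwitz, of the $L^2$ gain from $v$ to $z$ under $u=-Kx$ and $\xi=0$.

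*Assumption 1.* The equation $\mathscr R_0(P)=0$ has a stabilizing solution $X_0\ge0$, and $\gamma_*>0$. We write $K_0=\mathscr K(X_0)$.

*Remark 1.* For $d=1$, stabilizability and exact detectability imply the existence of $X_0$ [18, Theorem 4.1]. Detectability is not necessary, as the scalar plant $A=B=1$, $C_1=D_1=Q=0$ shows. The excluded case $\gamma_*=0$ is trivial, since the proof of Lemma 2 then gives $P^*=X_0$ for every $\gamma$.

## III. A single-loop framework for indefinite Riccati-type equations

### A. Useful concepts and results

We use the following standard facts; see [19], [20].

*Proposition 1.* Let $K$ and $L$ be real.

1. If $\mathscr L_{[K,L]}$ is Hurwitz, then $\mathscr L_{[K,L]}(P)\le0$ implies $P\ge0$. The closed-loop state then lies in $L^2$, depends boundedly on $\xi$ and on additive $L^2$ inputs, and satisfies $\mathbb E|x(t)|^2\to0$.
2. Otherwise, $\mathscr L_{[K,L]}^*(V)=\beta V$ for some $\beta\ge0$ and some nonzero $V\ge0$.

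The next lemma is proved in Appendix A.

*Lemma 1.* Let Assumption 1 hold and let $\theta>0$. Every solution $P\ge X_0$ of (3) is admissible. So is every stabilizing solution $P\ge0$.

Write $u=-K_0x+\tilde u$. Every pair $(\tilde u,v)$ in $L^2$ produces a state in $L^2$. Let $P$ solve (3), with $K=\mathscr K(P)$ and $L=\theta G^\top P$. Itô's formula gives
$$\|z\|^2-\gamma^2\|v\|^2=\xi^\top P\xi+\|u+Kx\|^2_{\Upsilon(P)}-\gamma^2\|v-Lx\|^2.\tag{5}$$
By Proposition 1, there are bounded operators such that
$$z=O\xi+\mathcal T_1\tilde u+\mathcal T_2v.\tag{6}$$
The calculation behind (5), applied to $X_0$ with $v=0$, yields
$$\|O\xi+\mathcal T_1\tilde u\|^2=\xi^\top X_0\xi+\|\tilde u\|^2_{\Upsilon(X_0)}.$$
Hence $O^*O=X_0$, $\mathcal T_1^*O=0$, and $\mathcal T_1^*\mathcal T_1$ is boundedly invertible.

Let $\Pi$ be the orthogonal projection onto $\ker\mathcal T_1^*$, and set
$$\mathcal T=\Pi\mathcal T_2,\qquad \mathcal J=\begin{pmatrix}0&\mathcal T\\ \mathcal T^*&0\end{pmatrix}.$$
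We identify $O\xi$ with $(O\xi,0)$. Let $\mathsf E$ be the spectral measure of the self-adjoint operator $\mathcal J$, and let $\mu=O^*\mathsf E(\cdot)O$. This measure takes positive semidefinite values and has total mass $X_0$. It is even, because $\Sigma=\operatorname{diag}(I,-I)$ satisfies $\Sigma\mathcal J=-\mathcal J\Sigma$ and $\Sigma O=O$. Define
$$F(\theta)=\int\frac{d\mu(\sigma)}{1-\theta\sigma^2}.\tag{7}$$
Thus $F(\theta)=O^*(I-\theta\mathcal T\mathcal T^*)^{-1}O$ whenever this inverse exists.

*Lemma 2.* Under Assumption 1, the following statements hold.

1. $\|\mathcal J\|=\max\operatorname{supp}\mu=\gamma_*$.
2. For every $\theta\in\Omega:=\mathbb C\setminus[\gamma_*^{-2},\infty)$, the matrix $\Upsilon(F(\theta))$ is invertible and $\mathscr R_\theta(F(\theta))=0$. The derivative of $\mathscr R_\theta$ at $F(\theta)$ is Hurwitz.
3. A stabilizing solution $P^*\ge0$ exists if and only if $\gamma>\gamma_*$. It is then unique and equals $F(\gamma^{-2})$.
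4. No admissible solution exists for $\gamma<\gamma_*$. An admissible solution at $\gamma=\gamma_*$ dominates $F(\theta)$ for all $0<\theta<\gamma_*^{-2}$.

*Proof. Step 1: two bounds.* For $\xi=0$ and any stabilizing feedback, (6) gives $\|z\|\ge\|\Pi z\|=\|\mathcal Tv\|$. Hence $\|\mathcal J\|=\|\mathcal T\|\le\gamma_*$.

If $P$ is admissible at level $\gamma$, then (5) with $u=-Kx$ gives
$$\|z\|^2\le\xi^\top P\xi+\gamma^2\|v\|^2,\qquad v\in L^2.\tag{8}$$
Taking $\xi=0$ shows that $\gamma_*\le\gamma$.

*Step 2: verification.* Let $P$ be a stabilizing solution at a level $\gamma>\|\mathcal T\|$. Its closed-loop trajectory defines a pair $(\tilde u,v)$ in $L^2$ at which both squares in (5) vanish. This pair is therefore a stationary point of $\|z\|^2-\gamma^2\|v\|^2$, with value $\xi^\top P\xi$.

Stationarity means $\mathcal T_1^*z=0$ and $\mathcal T_2^*z=\gamma^2v$. The first equation gives $z=\Pi z=O\xi+\mathcal Tv$. Consequently,
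$$z=(I-\theta\mathcal T\mathcal T^*)^{-1}O\xi,\qquad v=\theta\mathcal T^*z,\qquad \tilde u=-(\mathcal T_1^*\mathcal T_1)^{-1}\mathcal T_1^*\mathcal T_2v.\tag{9}$$
The value is $\langle z,O\xi+\mathcal Tv\rangle-\gamma^2\|v\|^2=\langle z,O\xi\rangle$. Thus $P=F(\theta)$.

*Step 3: continuation.* The implicit function theorem gives an analytic branch of solutions through $X_0$. It is stabilizing for small $\theta>0$, so it equals $F$ by Step 2.

Let $[-\bar\sigma,\bar\sigma]$ be the smallest symmetric interval carrying $\mu$. The function $F$ is analytic on $\Omega'=\mathbb C\setminus[\bar\sigma^{-2},\infty)$. For a nonzero complex vector $y$,
$$y^*\Upsilon(F(\theta))y=y^*Ry+\int\frac{d\nu_y(\sigma)}{1-\theta\sigma^2},\qquad \nu_y=y^*\Lambda(\mu)y\ge0.$$
This number is positive for real $\theta\in\Omega'$. For nonreal $\theta$, its imaginary part vanishes only if $\nu_y$ is carried by $\{0\}$, in which case it is again positive. Hence $\Upsilon(F)$ is invertible on $\Omega'$, and the identity theorem gives $\mathscr R_\theta(F(\theta))=0$ there.

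For $0<\theta<\bar\sigma^{-2}$ we have $F(\theta)\ge X_0$, so $F(\theta)$ is admissible by Lemma 1. Step 1 now gives
$$\gamma_*\le\bar\sigma\le\|\mathcal J\|\le\gamma_*.$$
This proves 1) and shows that $\Omega'=\Omega$.

*Step 4: stability.* The formulas (9), and the state they generate, define analytic functions on $\Omega$ with values in the complexified space $L^2$. The relations $u=-\mathscr K(F)x$ and $v=\theta G^\top Fx$ hold for small $\theta>0$, and hence on all of $\Omega$. So the closed-loop state lies in $L^2$ for every real $\xi$.

Let $\mathscr L$ be the closed-loop Lyapunov operator. For every complex symmetric $Y$, Itô's formula gives
$$\mathbb E[x(t)^\top Yx(t)]=\xi^\top e^{t\mathscr L}(Y)\xi.$$
The left side is integrable on $[0,\infty)$. By polarization, so is $e^{t\mathscr L}$. Therefore $\mathscr L$ is Hurwitz, and
$$\xi^\top\mathscr L^{-1}(Y)\xi=-\mathbb E\int_0^\infty x^\top Yx\,dt.\tag{10}$$
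This proves 2) and the existence claim in 3).

*Step 5: necessity.* Let $P\ge0$ be stabilizing at level $\gamma$. It is admissible by Lemma 1. By the implicit function theorem, admissible solutions also exist at slightly smaller levels. Step 1 gives $\gamma>\gamma_*$, and Step 2 gives $P=F(\theta)$. This proves 3).

The first claim of 4) is contained in Step 1. For the second, let $P$ be admissible at level $\gamma_*$, let $\gamma>\gamma_*$, and take $v$ from (9). Let $z$ be the response to this $v$ under $u=-\mathscr K(P)x$. By Step 2 and by (8) at level $\gamma_*$,
$$\xi^\top F(\theta)\xi=\|O\xi+\mathcal Tv\|^2-\gamma^2\|v\|^2\le\|z\|^2-\gamma_*^2\|v\|^2\le\xi^\top P\xi.\qquad\square$$

### B. The moment iteration

Substitute $\theta=\phi(s)=\sum_{j\ge1}\phi_js^j$ into (3). Until Section IV we take $\phi(s)=s$. By (4), the equation is equivalent to
$$\mathscr L_{[K_0,0]}(P)+Q+|K_0|_R^2-|K-K_0|^2_{\Upsilon(P)}+\phi PGG^\top P=0,\qquad \Upsilon(P)K-M(P)=0.\tag{11}$$
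Write $P=\sum_jX_js^j$ and $K=\sum_jK_js^j$. Put $\Upsilon_0=\Upsilon(X_0)$, and $\Upsilon_b=\Lambda(X_b)$ for $b\ge1$. Comparing coefficients gives, for $j\ge1$,
$$\begin{aligned}\mathscr L_{[K_0,0]}(X_j)&=\sum_{\substack{a+b+c=j\\ a,c\ge1}}K_a^\top\Upsilon_bK_c-\sum_{\substack{a+b+c=j\\ b\ge1}}\phi_bX_aGG^\top X_c,\\ \Upsilon_0K_j&=M(X_j)-\sum_{b=1}^j\Upsilon_bK_{j-b}.\end{aligned}\tag{12}$$
The first right-hand side contains only earlier coefficients. Each step therefore solves one Lyapunov equation, always with the same Hurwitz operator. The recursion does not involve $\gamma$.

Set $W_{2j}=X_j$ and $W_{2j+1}=0$. Form the block Hankel matrices $H_k=[W_{a+b}]$ and $H_k'=[W_{a+b+1}]$, where $0\le a,b<k$. Let $h_k$ be the first block column of $H_k$. Define $P^0=0$ and
$$\gamma_k=\min\{c\ge0:cH_k\ge H_k'\},\qquad P^k(\gamma)=h_k^\top(H_k-\gamma^{-1}H_k')^\dagger h_k\quad(\gamma>\gamma_k).\tag{13}$$
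These quantities use only $X_0,\dots,X_{k-1}$. In particular, $P^1=X_0$.

**Theorem 1.** Suppose Assumption 1 holds. The sequence $\gamma_k$ is nondecreasing, and $0\le\gamma_*-\gamma_k\le c_0k^{-2}$ for a constant $c_0$ depending on the plant. Moreover:

1. Let $\gamma=\gamma_*\cosh\tau$ with $\tau>0$. Then (3) has a unique stabilizing solution $P^*\ge0$. For all $k,r\ge0$, we have $P^k\le P^{k+1}\le P^*$ and
$$P^*-P^{k+r}\le\frac{P^*-P^k}{\cosh^2(r\tau)}.\tag{14}$$
In particular,
$$\tanh^2(k\tau)\,P^*\le P^k\le P^*,\tag{15}$$
and the gains $\mathscr K(P^k)$ and $\theta G^\top P^k$ converge to those of $P^*$.
2. Let $\gamma=\gamma_*$. There is no positive semidefinite stabilizing solution. An admissible solution exists if and only if $\gamma_k<\gamma_*$ for all $k$ and $P^k(\gamma_*)$ is bounded. In that case $P^k(\gamma_*)$ increases to the least admissible solution.
3. Let $\gamma<\gamma_*$. There is no admissible solution. The inequality $\gamma_k>\gamma$ certifies this, and it holds as soon as $k^2>c_0/(\gamma_*-\gamma)$.

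*Proof.* By Lemma 2, the $X_j$ are the Taylor coefficients of $F$. Hence $W_i=O^*\mathcal J^iO$ for all $i$. Let
$$\mathcal M_k=\operatorname{span}\{\mathcal J^aO\xi:\ 0\le a<k,\ \xi\in\mathbb R^n\},\qquad \mathcal M_0=\{0\},$$
and let $\mathcal J_k$ be the compression of $\mathcal J$ to $\mathcal M_k$. With $\mathcal V=[O,\mathcal JO,\dots,\mathcal J^{k-1}O]$,
$$H_k=\mathcal V^*\mathcal V,\qquad H_k'=\mathcal V^*\mathcal J\mathcal V,\qquad h_k=\mathcal V^*O.$$
The reflection $\Sigma$ preserves $\mathcal M_k$, so the spectrum of $\mathcal J_k$ is symmetric about zero. It follows that $\gamma_k=\|\mathcal J_k\|$. This sequence is nondecreasing and bounded by $\gamma_*$. The bound $c_0k^{-2}$ is proved in Appendix B. Together with Lemma 2, it gives 3).

For $\gamma>\gamma_k$, the matrix $H_k-H_k'/\gamma$ is positive semidefinite. Its kernel is $\ker\mathcal V$, which is orthogonal to the range of $h_k$. Therefore
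$$\begin{aligned}\xi^\top P^k\xi&=\max_{y\in\mathcal M_k}\big\{2\langle O\xi,y\rangle-\langle y,(I-\mathcal J/\gamma)y\rangle\big\}\\&=\langle O\xi,(I-\theta\mathcal J_k^2)^{-1}O\xi\rangle.\end{aligned}\tag{16}$$
The second equality holds because the odd moments of $\mathcal J_k$ vanish. Thus $P^k$ is nondecreasing in $k$, and it is continuous and nondecreasing in $\theta$.

*Proof of 1).* Put $\|y\|_\gamma^2=\langle y,(I-\mathcal J/\gamma)y\rangle$ and $y^*=(I-\mathcal J/\gamma)^{-1}O\xi$. Since $\mu$ is even, $\|y^*\|_\gamma^2=\xi^\top F(\theta)\xi=\xi^\top P^*\xi$. Hence (16) gives
$$\xi^\top(P^*-P^k)\xi=\min_{y\in\mathcal M_k}\|y^*-y\|_\gamma^2\ge0.$$
Let $y_k$ attain this minimum, and let $r\ge1$. The polynomial $p(\sigma)=T_r(\sigma/\gamma_*)/\cosh(r\tau)$ satisfies $p(\gamma)=1$. So
$$1-p(\sigma)=g(\sigma)(1-\sigma/\gamma)$$
for a polynomial $g$ of degree $r-1$. The vector
$$y=y_k+g(\mathcal J)\big(O\xi-(I-\mathcal J/\gamma)y_k\big)$$
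lies in $\mathcal M_{k+r}$ and satisfies $y^*-y=p(\mathcal J)(y^*-y_k)$.

On the spectrum of $\mathcal J$ we have $|p|\le1/\cosh(r\tau)$. The spectral theorem gives
$$\|y^*-y\|_\gamma\le\|y^*-y_k\|_\gamma/\cosh(r\tau),$$
which is (14). Starting from $P^0=0$ gives (15). The gains converge by continuity.

*Proof of 2).* The first claim is in Lemma 2. Suppose that $\gamma_k=\gamma_*$ for some $k$. Then a unit vector $y\in\mathcal M_k$ satisfies $\langle y,\mathcal Jy\rangle=\|\mathcal J\|$, so $\mathcal Jy=\gamma_*y$. We have $O^*y\ne0$, since otherwise $y$ would be orthogonal to $\mathcal M_k$. Thus $\mu$ has an atom at $\gamma_*$, and $F(\theta)$ is unbounded as $\theta\uparrow\gamma_*^{-2}$. By Lemma 2, no admissible solution exists.

Now suppose that $\gamma_k<\gamma_*$ for all $k$. Interchanging suprema in (16) and using 1), we get
$$\sup_k\xi^\top P^k(\gamma_*)\xi=\sup_{0<\theta<\gamma_*^{-2}}\xi^\top F(\theta)\xi.$$
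If an admissible solution exists, it bounds the right side by Lemma 2. Conversely, if the suprema are finite, the two monotone limits agree and solve (3) by continuity. This limit dominates $X_0$, so it is admissible by Lemma 1. It is the least admissible solution by Lemma 2. $\square$

*Remark 2.* Taking $r=1$ in (14) gives the factor $\gamma_*^2/\gamma^2$ in the matrix order. This is an explicit counterpart, for the present iteration, of the trace estimate in [1, Theorem 3]. Over many steps the rate is better. Since $\tanh^2\tau=1-\gamma_*^2/\gamma^2$, relative error $\varepsilon$ is reached once
$$k\ge\frac{\ln(4/\varepsilon)}{2\sqrt{1-\gamma_*^2/\gamma^2}}.$$
The iteration does not need to know $\gamma_*$. Evaluating (13) at a given level requires one linear system of size $kn$.

### C. Optimality of the rate

**Theorem 2.** Fix $k\ge1$, $\tau>0$ and $0\le a\le b$. Consider any rule that computes a symmetric matrix $\Phi$ from $(X_j,K_j)_{j<k}$, $\gamma$, $\gamma_*$ and $A,B,G,D_1,Q,R$. Suppose that
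$$aP^*\le\Phi\le bP^*$$
for all plants of dimension $k+2$ that satisfy Assumption 1 and have $d=1$, $Q>0$ and $\gamma=\gamma_*\cosh\tau$. Then $a\le b\tanh^2(k\tau)$.

*Proof.* Take $\gamma=\cosh\tau$ and $\lambda_i=\cos^2(i\pi/2k)$ for $0\le i\le k$. The divided-difference weights $\omega_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$ have sign $(-1)^i$ and annihilate polynomials of degree less than $k$. Write $\omega=\omega^+-\omega^-$ for their positive and negative parts, and put
$$f_\pm=\sum_i\frac{\omega_i^\pm}{1-\theta\lambda_i}.$$
The function $(\cosh2k\tau-T_k(2\lambda-1))/(1-\theta\lambda)$ is a polynomial of degree $k-1$, and $T_k(2\lambda_i-1)=(-1)^i$. Applying the weights to it gives
$$(\cosh2k\tau-1)f_+=(\cosh2k\tau+1)f_-,\qquad\text{that is,}\qquad f_-=\tanh^2(k\tau)f_+.$$

Define two plants by $D_1=0$, $R=I$, $Q=\epsilon I$ with $\epsilon>0$, and
$$A=\begin{pmatrix}\tfrac12I&0\\0&-\tfrac12\end{pmatrix},\quad B=\begin{pmatrix}I\\0\end{pmatrix},\quad G=\begin{pmatrix}\operatorname{diag}\sqrt{\lambda_i}\\0\end{pmatrix},\quad C_1^\pm=\begin{pmatrix}0&\sqrt{\omega^\pm}\\0&0\end{pmatrix}.$$
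Here $\sqrt{\omega^\pm}$ is the column of entrywise square roots. For $0\le\theta<1$, equation (3) has the solution $\operatorname{diag}(p_0,\dots,p_k,p^\pm)$, where
$$p_i=g_\epsilon(\theta\lambda_i),\qquad p^\pm=\epsilon+\sum_i\omega_i^\pm p_i,\qquad g_\epsilon(t)=\frac{1+\sqrt{1+4\epsilon(1-t)}}{2(1-t)}.$$

The closed-loop drift is diagonal with negative entries. The noise term of (2) maps the leading block to the last diagonal entry only. The closed-loop operator is therefore triangular and Hurwitz. Since $p_0\to\infty$ as $\theta\uparrow1$, both plants satisfy Assumption 1 with $\gamma_*=1$.

The $j$-th Taylor coefficient of $p^+-p^-$ is a multiple of $\sum_i\omega_i\lambda_i^j$, which vanishes for $j<k$. Also $K_j=B^\top X_j$. The rule thus returns the same $\Phi$ for both plants, and its last diagonal entry gives $ap^+\le bp^-$. Letting $\epsilon\downarrow0$ yields $af_+\le bf_-$, which proves the claim. $\square$

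## IV. Robustness analysis and acceleration

Hankel matrices can be badly conditioned, so Theorem 1 is a statement about exact arithmetic. They can be avoided by the classical device of a conformal change of variable. Suppose that a number $\bar\gamma\in[\gamma_*,\gamma)$ is known, and take
$$\phi(s)=\frac{4s}{\bar\gamma^2(1+s)^2},\qquad q=e^{-2\operatorname{arccosh}(\gamma/\bar\gamma)}<1.$$
Then $\phi(q)=\theta$. Run (12) with this $\phi$, denote the computed coefficients by $(\hat Y_j,\hat K_j)$, and return
$$\hat P^k=\sum_{j<k}q^j\hat Y_j.$$

We allow three kinds of error, each of norm at most $\eta$:

- an error in the initial pair $(X_0,K_0)$;
- fixed errors in the linear maps $\mathscr L_{[0,0]}$, $M$, $\Lambda$ and $P\mapsto G^\top P$, which determine (11);
- an arbitrary residual in every step of (12).

All errors are assumed to preserve symmetry where it applies.

**Theorem 3.** Suppose Assumption 1 holds and $\gamma_*\le\bar\gamma<\gamma$. There exist $\eta_0,c>0$, depending on the plant, $\gamma$ and $\bar\gamma$, with the following property. If $\eta\le\eta_0$, the inexact recursion is well defined and
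$$\|\hat P^k-P^*\|\le4kq^k\|P^*\|+c\,\eta\qquad\text{for all }k\ge1.\tag{17}$$

The proof is in Appendix C. This estimate plays the role of the input-to-state bounds in [1, Theorems 5 and 6].

Theorem 2 concerns expansions at $\theta=0$. Changing the Lyapunov operator a few times gives a faster method near $\gamma_*$. Suppose that $\gamma_*^2/\gamma^2\le1-\delta$ for a known $\delta\in(0,1)$. Put
$$N_\delta=\lceil\log_2(4/\delta)\rceil,\qquad \theta_i=(1-2^{-i})\theta\quad(0\le i<N_\delta),\qquad\theta_{N_\delta}=\theta.$$
Start from $Z_0=X_0$. Given $Z_i$, consider the branch of solutions of
$$\mathscr R_\zeta(P)=\mathscr R_{\theta_i}(Z_i)$$
that passes through $Z_i$ at $\zeta=\theta_i$. Let $Z_{i+1}$ be its Taylor polynomial of degree $m$ about $\theta_i$, evaluated at $\theta_{i+1}$. By implicit differentiation, this takes $m$ Lyapunov equations with the operator $\mathscr L_{[\mathscr K(Z_i),\theta_iG^\top Z_i]}$. Finally, apply Newton's method to (3) from $Z_{N_\delta}$.

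**Theorem 4.** Suppose Assumption 1 holds. There is a constant $\kappa\ge2$, depending only on the plant, with the following property. If $\gamma_*^2/\gamma^2\le1-\delta$ and $m\ge11\log_2(\kappa/\delta)$, the procedure is well defined in exact arithmetic, and the error after $t$ Newton steps is at most $2^{-2^t}$. With the least such $m$, accuracy $\varepsilon$ therefore takes
$$O\big(\log(2/\delta)\log(\kappa/\delta)+\log\log(1/\varepsilon)\big)$$
Lyapunov equations after the computation of $X_0$.

The proof is in Appendix D.

## V. Data-driven implementation for robust MFSC

In the model of [1], [4], each agent follows (1) with $d=1$; write $C=C_1$ and $D=D_1$. The social running cost is
$$\sum_i\big(|x_i-\Gamma x_{(N)}|_Q^2+|u_i|_R^2-\gamma^2|v_i|^2\big),$$
where $x_{(N)}$ is the population average. The decentralized strategies are built from a solution $P$ of (3) and a solution $S$ of
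$$A^\top S+SA+C^\top PC+\bar Q+\theta SGG^\top S-|B^\top S+D^\top PC|^2_{\Upsilon(P)^{-1}}=0,\tag{18}$$
where $\bar Q=|I-\Gamma|_Q^2$. This is the second Riccati equation of [1] in expanded form. The pair $(P,S)$ is called stabilizing if $P$ is stabilizing and
$$A_s=A-B\Upsilon(P)^{-1}(B^\top S+D^\top PC)+\theta GG^\top S$$
is Hurwitz.

Following the usual splitting into fluctuation and mean, define a plant of dimension $2n$. Its coefficients are $I_2\otimes A$, $I_2\otimes B$ and $I_2\otimes G$, its weights are $\operatorname{diag}(Q,\bar Q)$ and $I_2\otimes R$, and its noise coefficients are
$$C_l=e_1e_l^\top\otimes C,\qquad D_l=e_1e_l^\top\otimes D,\qquad l=1,2.$$

*Corollary 1.* Suppose that (3) and (18) have a positive semidefinite stabilizing pair at $\theta=0$, and that the level $\gamma_*$ of the enlarged plant is positive. Then such a pair $(P^*,S^*)$ exists at level $\gamma$ if and only if $\gamma>\gamma_*$. In that case the iterates (13) have the form $\operatorname{diag}(P^k,S^k)$, and both blocks satisfy (14) and (15).

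*Proof.* For $\operatorname{diag}(P,S)$, the enlarged SARE consists of (3) and (18). Its closed-loop operator is block triangular. The diagonal parts are the closed-loop operator of (3) and the maps
$$Z\mapsto A_p^\top Z+ZA_s,\qquad Z\mapsto A_s^\top Z+ZA_s,$$
where $A_p$ is the closed-loop drift of (3). Mean-square stability implies that $A_p$ is Hurwitz. The two notions of stabilizing solution therefore agree, and Assumption 1 holds.

The operator $\mathscr L_{[K_0,0]}$ preserves block diagonal matrices, and so does its inverse. By (12), all $X_j$ are block diagonal, and hence so are $F$ and the iterates. Now apply Theorem 1. $\square$

Thus $S^*$ is approximated together with $P^*$, and the exact $P^*$ is never needed as an input.

The recursion can also be run on data, using the integral identity of [1], [21]. If $\mathscr L_{[K_0,0]}(X)=Z$, then along any trajectory of (1) with locally square-integrable inputs,
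$$\begin{aligned}\mathbb E\big[x^\top Xx\big]_t^{t+h}-\mathbb E\int_t^{t+h}\Big(&2(u+K_0x)^\top M(X)x+|u|^2_{\Lambda(X)}\\&-|K_0x|^2_{\Lambda(X)}+2v^\top G^\top Xx\Big)ds=\mathbb E\int_t^{t+h}|x|_Z^2\,ds.\end{aligned}\tag{19}$$
Over finitely many time windows, this is a linear regression for $(X,M(X),\Lambda(X),G^\top X)$. These are all the quantities that (12) needs.

*Proposition 2.* Let Assumption 1 hold. Suppose that no nonzero form
$$|x|^2_{Z_1}+2u^\top Z_2x+2v^\top Z_3x+|u|^2_{Z_4},$$
with $Z_1,Z_4$ symmetric, has zero expected integral on every window. This is the rank condition of [1, Assumption 3]. Then (19) has a unique solution, and its regression matrix is the same for all steps and all $\gamma$.

*Proof.* The left side of (19) involves only $K_0$ and the data. Let $(X,M',\Lambda',G')$ solve the homogeneous regression. Itô's formula and the rank condition give $M'=M(X)$, $\Lambda'=\Lambda(X)$, $G'=G^\top X$, and then $\mathscr L_{[K_0,0]}(X)=0$. Hence all four unknowns vanish. $\square$

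*Remark 3.* The pair $(X_0,K_0)$ can be obtained from one run of policy iteration [21], which needs one initial stabilizing gain. No later stabilization step is required. If the expectations are estimated accurately enough, least squares gives an exact solver for nearby linear maps, so Theorem 3 applies.

## VI. Illustrative example

We give an example in closed form. Let $n=1$, $A=C_1=D_1=0$ and $B=G=Q=R=1$. Equation (3) reads $1-(1-\theta)P^2=0$. Hence $\gamma_*=1$, $P^*=(1-\theta)^{-1/2}$, and $\mu$ is the arcsine law on $[-1,1]$.

The recursion gives $X_0=1$, $X_1=1/2$ and $X_2=3/8$. Formula (13) is Gauss–Chebyshev quadrature, so
$$\gamma_k=\cos\frac{\pi}{2k},\qquad P^k=\tanh(k\tau)\,P^*.$$
The order $k^{-2}$ in Theorem 1 is therefore attained. The true error is within a factor of two of the bound (15) for every $k$ and $\gamma>1$. For $\gamma^2=4/3$, the iterates are $1,\ 8/5,\ 13/7,\ 80/41,\dots$, with limit $2$.

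On this plant, the outer loop of [1] is
$$P\mapsto\theta P+\sqrt{1-\theta(1-\theta)P^2}\le P+1.$$
With $\delta=1-\theta$, it needs at least $\frac12\delta^{-1/2}$ outer iterations to reach $P^*/2$. Theorem 4 reaches any fixed accuracy with $O(\log^2(1/\delta))$ Lyapunov equations as $\delta\downarrow0$.

## VII. Conclusion

Under Assumption 1, one $H_2$ solution and one Lyapunov operator determine the minimum attenuation level and the stabilizing solution at every larger level. The resulting iteration is monotone, and its rate depends only on $\gamma/\gamma_*$. That rate is optimal among rules using the same coefficients. We have not proved a lower bound for unrestricted algorithms, and we do not know whether the plant-dependent constant in Theorem 4 can be removed. Disturbance-dependent diffusion is also left open.

## Appendix A. Proof of Lemma 1

Let $K=\mathscr K(P)$ and $L=\theta G^\top P$. Apply (4) with this $K$ to $P$, and to $X_0$ at $\theta=0$. This gives
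$$\mathscr L_{[K,0]}(P)+Q+|K|_R^2+\gamma^2|L|^2=0,$$
$$\mathscr L_{[K,0]}(P-X_0)+|K-K_0|^2_{\Upsilon(X_0)}+\gamma^2|L|^2=0.$$
Suppose that $\mathscr L_{[K,0]}$ is not Hurwitz, and take $V$ and $\beta$ from Proposition 1.

If $P\ge X_0$, multiply the second identity by $V$ and take the trace. All terms are nonnegative, so $(K-K_0)V=0$. Then $\mathscr L^*_{[K_0,0]}(V)=\beta V$, contrary to Assumption 1.

If $P\ge0$ is stabilizing, the first identity gives $LV=0$ in the same way. Then $\mathscr L^*_{[K,L]}(V)=\beta V$, which is again a contradiction. $\square$

## Appendix B. The rate of $\gamma_k$

Let $\nu=\operatorname{Tr}\mu$ and $y=1-\sigma^2/\gamma_*^2\in[0,1]$. If $p$ is a real polynomial of degree at most $k-2$, then $p(\mathcal J)O\xi$ and its image under $\mathcal J$ both lie in $\mathcal M_k$. Summing over a basis of vectors $\xi$ gives $\int\sigma^2p^2d\nu\le\gamma_k^2\int p^2d\nu$. Equivalently,
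$$1-\frac{\gamma_k^2}{\gamma_*^2}\le\frac{\int yp^2\,d\nu}{\int p^2\,d\nu}.\tag{20}$$

We first estimate $\nu$ near $y=0$. By Lemma 2, for $t>0$,
$$g(t):=\int\frac{d\nu}{t+y}=\frac{\operatorname{Tr}P^*}{1+t}\qquad\text{at }\gamma^2=(1+t)\gamma_*^2.$$
Being a positive semidefinite stabilizing solution is a semialgebraic condition, so $g$ is semialgebraic. Every such function has a convergent Puiseux expansion at $0^+$, with finitely many negative exponents [22].

Suppose that all the exponents were nonnegative integers. Then monotone convergence would give $\int y^{-r-1}d\nu\le C^{r+1}$ for some $C$ and all $r$. This would force $\nu\{y<1/C\}=0$, contrary to $\gamma_*\in\operatorname{supp}\mu$.

Let $a$ be the least exponent that occurs and is not a nonnegative integer. For every integer $r>\max(a,0)+1$, termwise differentiation gives
$$J_r(t):=\int(1+y/t)^{-r}d\nu=\frac{t^r|g^{(r-1)}(t)|}{(r-1)!}\sim c_rt^{a+1},\qquad c_r>0,$$
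as $t\downarrow0$. Fix such an $r$, and choose $b\ge1$ with $J_{r+1}\ge2J_r/b$ for small $t$. Splitting the integral at $y=bt$ gives $J_{r+1}\le\nu\{y\le bt\}+J_r/b$. Hence
$$\nu\{y\le bt\}\ge J_r(t)/b.$$

Now write $\sigma=\gamma_*\cos\alpha$, so that $y=\sin^2\alpha$. For a large integer $m$, set $t=1/(bm^2)$ and
$$f=\frac{\sin m\alpha}{m\sin\alpha}.$$
This is a polynomial of degree $m-1$ in $\sigma$. It satisfies
$$f^2\le\min\{1,(m^2y)^{-1}\}\le\frac{2b}{1+y/t},$$
and $|f|\ge2/\pi$ wherever $y\le m^{-2}=bt$. For the Jackson-type polynomial $p=f^{r+1}$, we obtain
$$\int yp^2d\nu\le(2b)^{r+1}tJ_r(t),\qquad \int p^2d\nu\ge(2/\pi)^{2r+2}J_r(t)/b.$$
Take the largest $m$ with $(r+1)(m-1)\le k-2$. Then (20) gives $\gamma_*-\gamma_k=O(k^{-2})$. Enlarging the constant covers small $k$. $\square$

## Appendix C. Proof of Theorem 3

The function $\phi$ maps the open unit disc into $\Omega$. By Lemma 2, the exact coefficients $Y_j$ are the Taylor coefficients of $F\circ\phi$.

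*Truncation error.* Write $\sigma=\bar\gamma\cos\alpha$ and $\chi=\cos2\alpha$. Then
$$\frac1{1-\phi(s)\sigma^2}=\frac{(1+s)^2}{1-2\chi s+s^2}=1+4\cos^2\alpha\sum_{j\ge1}U_{j-1}(\chi)s^j.$$
At $s=q$, the tail from $j=k$ onward, divided by the whole sum, equals
$$\frac{4q^k\cos^2\alpha\,\big(U_{k-1}(\chi)-qU_{k-2}(\chi)\big)}{(1+q)^2},\qquad U_{-1}=0.$$
Since $|U_{j-1}(\chi)|\le j$, its modulus is at most $4kq^k$. Integrating against $\mu$ gives
$$-4kq^kP^*\le P^*-\sum_{j<k}q^jY_j\le4kq^kP^*.\tag{21}$$

*Propagation of errors.* Let $\mathcal B$ be the Banach space of pairs of real matrix power series $(P,K)$, with $P$ symmetric, under the norm
$$\sum_jq^j(\|P_j\|+\|K_j\|).$$
This norm is submultiplicative, and it is finite for functions analytic in the unit disc.

Let $\mathcal E=(\mathcal E_1,\mathcal E_2)$ denote the left sides of (11), with $K_0$ read as $K(0)$. This is a polynomial map on $\mathcal B$, and it depends polynomially on the four linear maps. Completing the square gives
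$$\mathcal E_1=\mathscr L_{[K,0]}(P)+Q+|K|_R^2+\phi PGG^\top P-(K-K_0)^\top\mathcal E_2-\mathcal E_2^\top(K-K_0).$$
At the exact solution, where $\mathcal E=0$, the derivative is therefore
$$d\mathcal E_2=\Upsilon(P)\,dK+\Lambda(dP)K-M(dP),$$
$$d\mathcal E_1=\mathscr L_{[K,\phi G^\top P]}(dP)-(K-K_0)^\top d\mathcal E_2-d\mathcal E_2^\top(K-K_0).$$
By Lemma 2, the inverses of $\Upsilon(P(s))$ and of the Lyapunov operator are analytic in the unit disc. They act boundedly on the series, so this derivative is an isomorphism of $\mathcal B$.

Let $e_j$, for $j\ge1$, be the residuals of the computed recursion. Let $e_0$ be the residual of the perturbed constant-term equations at $(\hat Y_0,\hat K_0)$. The series $e=\sum_je_js^j$ has norm $O(\eta)$. For small $\eta$, the implicit function theorem gives a solution of the perturbed equation $\mathcal E=e$ within $O(\eta)$ of the exact solution.

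The constant-term equations have an invertible Jacobian at $(X_0,K_0)$. By local uniqueness, the constant term of this solution is $(\hat Y_0,\hat K_0)$. The perturbed operators on the left of (12) remain invertible for small $\eta$, so they determine all later coefficients. The solution is therefore the computed series, and
$$\sum_jq^j\|\hat Y_j-Y_j\|\le c\eta.$$
Together with (21), this proves (17). $\square$

## Appendix D. Proof of Theorem 4

*Uniform bounds.* Consider the disc $|\zeta|\le(1+\delta/2)\theta$. On it, $|\zeta|\gamma_*^2\le1-\delta/2$, so
$$\|(I-\zeta\mathcal T\mathcal T^*)^{-1}\|\le2/\delta.$$
Let $\mathscr L_\zeta$ be the derivative of $\mathscr R_\zeta$ at $F(\zeta)$. By (9), (10) and polarization, $\|F\|=O(\delta^{-1})$ and $\|\mathscr L_\zeta^{-1}\|=O(\delta^{-2})$. Here and below, the constants depend only on the plant.

Since $\operatorname{Re}(1-\zeta\sigma^2)^{-1}>0$, the Hermitian part of $\Upsilon(F(\zeta))$ is at least $R$. Thus $\Upsilon^{-1}$ is uniformly bounded on a ball of fixed radius about $F(\zeta)$. On that ball, the first two derivatives of $\mathscr R_\zeta$ are $O(\delta^{-2})$.

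We can therefore choose $\kappa\ge2$ so that $\Theta=\kappa/\delta^2$ bounds $\|F\|+1$ and $\|\mathscr L_\zeta^{-1}\|$, and also bounds these two derivatives on the ball of radius $\rho=1/(2\Theta^2)$ about $F(\zeta)$.

*Perturbed branches.* Let $\|E\|\le1/(4\Theta^3)$. The map
$$P\mapsto P-\mathscr L_\zeta^{-1}(\mathscr R_\zeta(P)-E)$$
is $\frac12$-Lipschitz on the ball and moves its centre by at most $\Theta\|E\|\le\rho/2$. Hence $\mathscr R_\zeta(P)=E$ has a unique solution $F_E(\zeta)$ in the ball. It is analytic in $\zeta$, being a uniform limit of analytic iterates, and
$$\|F_E-F\|\le2\Theta\|E\|,\qquad\|F_E\|\le\Theta.$$
The derivative of $\mathscr R_\zeta$ is invertible throughout the ball, and its inverse has norm at most $2\Theta$.

*Continuation.* Since $N_\delta\le4/\delta$ and $\kappa\ge2$, the condition on $m$ gives $N_\delta\Theta^22^{-m}\le1/(8\Theta^3)$. Put $E_i=\mathscr R_{\theta_i}(Z_i)$. We claim that
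$$Z_i=F_{E_i}(\theta_i),\qquad\|E_i\|\le i\,\Theta^22^{-m}.$$
This holds for $i=0$. Assume it for some $i<N_\delta$.

The disc with centre $\theta_i$ and radius $2(\theta_{i+1}-\theta_i)$ lies in the disc considered above. Cauchy's estimate gives
$$\|Z_{i+1}-F_{E_i}(\theta_{i+1})\|\le\Theta2^{-m}\le\rho/2.$$
Also $\|F_{E_i}-F\|\le\rho/2$, so $Z_{i+1}$ lies in the ball about $F(\theta_{i+1})$. The derivative bound then gives $\|E_{i+1}-E_i\|\le\Theta^22^{-m}$. Uniqueness in the ball yields $Z_{i+1}=F_{E_{i+1}}(\theta_{i+1})$, which proves the claim.

*Newton steps.* We now have $\|Z_{N_\delta}-P^*\|\le\rho$. Within the ball, successive Newton errors satisfy
$$\epsilon_{t+1}\le2\Theta\cdot\tfrac12\Theta\,\epsilon_t^2=\Theta^2\epsilon_t^2.$$
Since $\Theta^2\epsilon_0\le\frac12$, the iterates stay in the ball and $\Theta^2\epsilon_t\le2^{-2^t}$. In total, $N_\delta m+t$ Lyapunov equations are solved. $\square$
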